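# The Price of Noise in PAC Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Amit, Goldwasser and Rothblum [ECCC 2026] study PAC verification when the prover and the verifier each see the target function with labels flipped independently at rate $\eta$. They verify heavy Fourier coefficients to accuracy $\varepsilon$ when $\eta=O(\varepsilon^4)$, and give a barrier based on Learning Parity with Noise (LPN) when $\eta\ge\varepsilon$. We close this gap, and we prove a limitation that applies to every hypothesis class. All results concern the uniform distribution on $\{0,1\}^n$, and the lower bounds are for constant noise and accuracy parameters.

At any constant noise rate $\eta>0$, polynomial-time parties can verify a class to every constant additive error *if and only if* it can be agnostically learned to every constant error in polynomial time from random examples, without a prover.

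A multiplicative loss makes the prover useful again. For every known $\eta<1/2$, we give a doubly-efficient protocol with error $\mathsf{opt}/(1-2\eta)+\varepsilon$ for decision trees, and for every class of polynomial Fourier $\ell_1$ norm. Its sample complexity depends on neither $n$ nor the class. We also verify heavy Fourier coefficients whenever $\eta<\varepsilon/2$.

The threshold $\varepsilon/2$ is optimal, and so is the factor $1/(1-2\eta)$ for classes that contain the parities. This holds under LPN for polynomial-time parties, and unconditionally for verifiers with $o(n)$ samples and polynomial-size output. We also find the exact additive thresholds when only an upper bound on the noise rate is known.

## 1 Introduction

In PAC verification [GRSY21], a verifier holds random labeled samples of a function $f$, and an untrusted prover can query $f$. The verifier wants a hypothesis whose error is close to $\mathsf{opt}$, the least error in a class $\mathcal H$. Parities show why such a prover is valuable. Finding the best parity from random samples is believed to be hard, yet it can be done efficiently with the prover's help [GRSY21, GJK+24].

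Amit, Goldwasser and Rothblum [AGR26] ask what happens when each party has its own noisy copy of $f$. The verifier must now forgive some wrong answers, and a cheating prover can choose where to place them. They show that heavy Fourier coefficients remain verifiable to accuracy $\varepsilon$ at noise rate $\eta=O(\varepsilon^4)$. They also give evidence, based on LPN, that $\eta\ge\varepsilon$ is too much.

This leaves three questions. Where between $\varepsilon^4$ and $\varepsilon$ does verification break down? Is the breakdown special to parities? And if the noise rate is fixed by the source of the data, what is the best guarantee one can verify?

### 1.1 The Model

We use the model of [AGR26], with the approximation factor $\alpha$ of [GRSY21] restored. The results of [AGR26] take $\alpha=1$.

**Definition 1.1** (Noisy PAC verification, informal version of Definition 2.2). *The honest prover can query a copy of $f$ in which every label was flipped, once, with probability $\eta$. The verifier gets uniform samples from an independent noisy copy. In an $(\alpha,\varepsilon)$-verification protocol for $\mathcal H$, the following hold with probability at least $2/3$.*

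- ***Completeness.*** *With the honest prover, the verifier outputs a hypothesis of error at most $\alpha\cdot\mathsf{opt}+\varepsilon$.*
- ***Soundness.*** *With any unbounded prover that knows $f$, the verifier outputs such a hypothesis or rejects.*

A protocol is *doubly efficient* if the verifier and the honest prover run in polynomial time.

We also consider the task of finding heavy Fourier coefficients. Here the verifier must output an *$\varepsilon$-top set* of a given size $t$: no coefficient outside the set may exceed one inside it by more than $\varepsilon$ in absolute value.

### 1.2 Results

We first state the results for a common, known noise rate $\eta$.

#### 1.2.1 Impossibility Results

Our first result turns a noisy protocol for any class into a learner that needs neither a prover nor membership queries.

**Theorem 1.2** (Verification implies learning, informal version of Theorem 3.3 and Corollary 3.4). *Fix constants $\eta\in(0,1/2)$ and $\varepsilon,\tau>0$. If $\mathcal H$ has a doubly-efficient $(1,\varepsilon)$-verification protocol, then $\mathcal H$ can be learned in polynomial time from random examples to error*
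$$\mathsf{opt}+\frac{\varepsilon}{2\eta}+\tau .$$
*Consequently, $\mathcal H$ has such protocols for all constants $\varepsilon>0$ if and only if it is agnostically learnable in polynomial time from random examples to every constant accuracy.*

So at a fixed noise rate, an efficient prover cannot deliver arbitrarily small additive error for any class that the verifier could not learn alone. For parities we obtain explicit thresholds.

**Theorem 1.3** (Lower bounds, informal version of Theorem 3.7). *Fix constants $\eta,\alpha,\varepsilon$, and consider either of the following tasks:*

1. *finding an $\varepsilon$-top set, where $\varepsilon<2\eta$;*
2. *$(\alpha,\varepsilon)$-verification of a class containing the parities, where $\alpha(1-2\eta)+2\varepsilon<1$ and hypotheses have at most $2^{n/4}$ bits.*

*Every protocol for the task uses more than $n/(4\eta)$ samples. Under LPN with noise rate $1/4$, no protocol for it is doubly efficient.*

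Both theorems allow any number of rounds.

#### 1.2.2 Positive Results

The bounds of Theorem 1.3 are tight. The *spectral norm* of a function is the $\ell_1$ norm of its Fourier transform. It is $1$ for parities, at most $2^{k/2}$ for $k$-juntas, and at most $s$ for decision trees with $s$ leaves [KM93].

**Theorem 1.4** (Verification at every noise rate, informal version of Theorem 4.3). *Let $\eta<1/2$ be constant, and let $\mathcal H$ have polynomial spectral norm. For every inverse-polynomial $\tau>0$, there is a doubly-efficient three-message protocol with error at most*
$$\min\left\{\frac{\mathsf{opt}}{1-2\eta},\ \mathsf{opt}+\eta\right\}+\tau .$$
*For $\eta\le1/4$ the verifier uses $O((\eta+\tau)/\tau^2)$ samples.*

**Theorem 1.5** (Heavy Fourier coefficients, informal version of Theorem 4.4). *Let $\eta<1/2$ be constant and $\tau>0$ inverse-polynomial. There is a doubly-efficient three-message protocol for $(2\eta+\tau)$-top sets of any polynomial size $t$. For $\eta\le1/4$ the verifier uses $O\big((\eta+\tau)\tau^{-2}\log(2/\tau)\big)$ samples.*

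For example, when $\eta\le\varepsilon/4$, an $\varepsilon$-top set costs $O(\varepsilon^{-1}\log(2/\varepsilon))$ samples, independently of $t$. The protocol of [AGR26] requires $\eta=O(\varepsilon^4)$, and its sample complexity is at least of order $\varepsilon^{-16}$.

For constants $\eta\le1/4$ and $\tau\le1/12$, we show that both tasks require $\Omega((\eta+\tau)/\tau^2)$ samples, provided in the first task that $\mathcal H$ contains the parities (Theorem 3.8).

The formal results also cover unequal and unknown noise rates. The table gives the accuracy threshold for top sets in the four regimes that [AGR26] distinguish for proofs of proximity. For $(1,\varepsilon)$-verification of parities, the threshold is half of each entry.

| | Rate $\eta$ known | Only a bound $\eta_b$ known |
|---|---|---|
| Clean prover | $0$ | $2\eta_b$ |
| Prover as noisy as the verifier | $2\eta$ | $4\eta_b(1-\eta_b)$ |

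We make no claim about parameters lying exactly on a threshold.

### 1.3 Technical Overview

#### 1.3.1 Hiding a Learning Problem in the Noise

Write $\rho=1-2\eta$, and let $g$ be a uniformly random $\pm1$-valued function. Given any $\varphi$ with values in $[-1,1]$, draw the target $f$ with
$$\mathbb E[f(x)\mid g]=\rho\,g(x)+(1-\rho)\,\varphi(x),$$
and run the honest prover with oracle $g$.

If $\varphi=0$, this is an honest execution, so the verifier accepts. If $\varphi$ correlates well with $\mathcal H$, soundness forces the verifier either to reject or to output a hypothesis that correlates with $\varphi$.

The whole execution can be simulated from random examples of $\varphi$, because the prover's queries go to $g$, which we sample ourselves. Either behavior of the verifier then gives a weak learner, and boosting gives Theorem 1.2. Taking $\varphi$ to be a random parity gives Theorem 1.3.

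#### 1.3.2 Labeling Entire Subspaces

The verifier of [AGR26] detects a coefficient of size $\varepsilon$ by multiplying labels over independent four-tuples. The product has bias about $\varepsilon^4$, which an $\varepsilon^4$ fraction of false labels can cancel.

We instead ask for the labels of an entire low-dimensional affine subspace, and compute their Fourier transform. A coefficient of size $\varepsilon$ survives restriction to the subspace. Changing an $\eta$ fraction of the labels moves it by at most $2\eta$, however the changes are chosen. We use fourth moments only for completeness, to show that restriction creates no new large coefficients.

For Theorem 1.4, the prover also supplies the values of a bounded function $\varphi$ that has no large Fourier coefficient. Such a function is almost orthogonal to $\mathcal H$, so $\langle f,\varphi\rangle$ is essentially a lower bound on $2\,\mathsf{opt}$.

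By boosting on its noisy copy $g$, the prover finds $h$ and $\varphi$ for which $\langle g,\varphi\rangle$ is about twice the error of $h$ on $g$. If $h$ has error $e$ on $f$, this is $2\eta+2\rho e$. Passing from $g$ to $f$ loses at most $2\eta$. What remains certifies that $\mathsf{opt}$ is at least about $\rho e$.

### 1.4 Related Work

**PAC verification.** The closest work is [AGR26]. Our lower-bound experiment generalizes the proof of their Theorem 5.18, which erases a planted parity using corruptions that resemble noise. Moving their LPN barrier from $\eta\ge\varepsilon$ to $\eta>\varepsilon/2$ is a refinement of that proof. Our main additions are the reduction for arbitrary classes, the matching protocols, and the sample bounds.

Hiding a labeled sample among linearly related queries is due to [GRSY21] and was developed in [GJK+24], which also uses fourth powers of Fourier coefficients. Restricting to a random subspace is dual to the hashing of coefficients in [FGKP09, GOS+11]. Sample complexity in other verification settings is studied in [MS23, BDF26], and noisy quantum provers in [MSD24]. Cheating provers that emulate the honest prover on a different instance also underlie the lower bounds of [CEH+24].

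**Agnostic learning.** Decision trees are agnostically learnable with membership queries [GKK08]. Our boosting procedure is that of Kalai and Kanade [KK09] and Feldman [Fel10]. We include its analysis because we need its final weights as well as its hypothesis. The hybrid argument that turns a distinguisher into a weak learner follows Kothari and Livni [KL18] and Vadhan [Vad17].

**Organization.** Section 2 contains definitions and standard tools. Section 3 proves the impossibility results, and Section 4 constructs the protocols. Appendix A analyzes the boosting procedure.

## 2 Noisy PAC Verification

### 2.1 Definitions

We identify $\{0,1\}^n$ with $\mathbb F_2^n$. Boolean functions take values in $\{-1,1\}$. Write
$$\langle u,v\rangle=\mathbb E_x[u(x)v(x)],\qquad \chi_\gamma(x)=(-1)^{\gamma\cdot x},\qquad \widehat u(\gamma)=\langle u,\chi_\gamma\rangle .$$
For Boolean $f,h$, let $\Delta(f,h)=\Pr_x[f(x)\ne h(x)]$. Then
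$$2\Delta(f,h)=\mathbb E|f-h|=1-\langle f,h\rangle .$$
Let $\mathsf{opt}=\min_{h\in\mathcal H}\Delta(f,h)$.

An *example* of $\varphi:\mathbb F_2^n\to[-1,1]$ is a pair $(x,\ell)$, where $x$ is uniform and $\ell\in\{-1,1\}$ has conditional mean $\varphi(x)$. A *$c$-correlated copy* of $f$ is a random Boolean function with independent values of mean $cf(x)$. Noise rate $\eta$ corresponds to $c=1-2\eta$.

**Definition 2.1** (Noise regime). *A noise regime with parameters $0<p\le1$ and $0<v_0\le v_1\le1$ is a set $\mathcal R\subseteq[p,1]\times[v_0,v_1]$ that contains $(p,v_0)$ and some pair whose second coordinate is $v_1$. We put*
$$\rho:=\frac{pv_0}{v_1},\qquad \nu:=\frac{1-pv_0}{2}.$$

The pairs $(\rho_P,\rho_V)\in\mathcal R$ are the possible correlations of the prover's and the verifier's copies. Thus $\nu$ is the largest rate at which two honest copies disagree.

- A known common rate has $p=v_0=v_1=1-2\eta$. Here $\rho=1-2\eta$ and $\nu=2\eta(1-\eta)$.
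- An unknown common rate at most $\eta_b$ has $p=v_0=1-2\eta_b$ and $v_1=1$. Here $\rho=(1-2\eta_b)^2$.
- A clean prover corresponds to $p=1$.

A Boolean circuit is *short* if its description has at most $2^{n/4}$ bits. Some such limit is natural, since otherwise the prover's whole table could serve as the hypothesis. We consider two tasks.

- In *$(\alpha,\varepsilon)$-verification of $\mathcal H$*, where $\alpha\ge1$, outputs are short circuits. An output $h$ is *valid* if $\Delta(f,h)\le\alpha\,\mathsf{opt}+\varepsilon$.
- In the *$\varepsilon$-top-set task*, outputs are sets $\Lambda\subseteq\mathbb F_2^n$ of a given size $t\ge1$. An output is *valid* if $|\widehat f(\gamma')|\le|\widehat f(\gamma)|+\varepsilon$ for all $\gamma\in\Lambda$ and $\gamma'\notin\Lambda$.

**Definition 2.2** (Noisy protocol, following [AGR26, Definitions 5.1 and 5.21]). *A protocol $\langle\mathcal P,\mathcal V\rangle$ solves a task in regime $\mathcal R$ with error $\delta$ if the following hold for every Boolean $f$ and every $(\rho_P,\rho_V)\in\mathcal R$.*

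- ***Input access.*** *$\mathcal P$ queries a $\rho_P$-correlated copy $g$ of $f$. $\mathcal V$ receives examples of an independent $\rho_V$-correlated copy $y$. Both know $\mathcal R$, but not the actual pair.*
- ***Completeness.*** *With $\mathcal P$, the output of $\mathcal V$ is valid with probability at least $1-\delta$.*
- ***Soundness.*** *With any prover strategy, which may depend on $f$ and on the actual pair, the output is valid or $\perp$ with probability at least $1-\delta$.*

**Parameter regime.** Throughout, $n$ is sufficiently large, $t\le\mathrm{poly}(n)$, and numerical parameters are rational. In Section 3, the noise and accuracy parameters are constants and $\delta=1/3$. In Section 4 they may depend on $n$, as long as $s$, $1/p$, $1/v_0$, $1/\tau$ and $1/\delta$ are at most $\mathrm{poly}(n)$.

**Fresh labels.** Among $m$ uniform points, two coincide with probability at most $m^22^{-n}$. Hence, whenever the values of $y$ are conditionally independent, we may draw the verifier's $m$ labels independently at this cost in statistical distance. We do so only for $m\le\mathrm{poly}(n)$.

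### 2.2 Tools

**Fact 2.3** (Chernoff and Bernstein bounds). *Let $\bar X$ be the average of $m$ independent random variables, and let $\mu=\mathbb E\bar X$.*

1. *If the variables lie in $[0,1]$, then $\Pr[\bar X>c]\le e^{-cm/6}$ for every $c\ge2\mu$. Also, $\Pr[\bar X\le\mu/2]\le e^{-\mu m/8}$.*
2. *If they lie in $[-2,2]$ and their average variance is at most $V$, then $\Pr[|\bar X-\mu|>c]\le2\exp\big(-mc^2/(2V+3c)\big)$.*

Let $\zeta:=2^{-n/4}$.

**Fact 2.4** (Noise averages out). *Let $F$ be a random Boolean function with independent values and mean $\bar F$. Let $u_0$ be a fixed Boolean function. Except with probability $2^{-\Omega(n)}$, we have $|\langle F,u\rangle-\langle\bar F,u\rangle|\le\zeta$ for $u=u_0$ and for every short circuit $u$.*

Indeed, Hoeffding's inequality bounds the failure probability for one $u$ by $2\exp(-2^{n/2-1})$. There are at most $2^{2^{n/4}+1}$ functions to consider.

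**Fact 2.5** (Goldreich–Levin [GL89, KM93]). *Given $\sigma>0$ and query access to $\varphi:\mathbb F_2^n\to[-1,1]$, one can compute a list of at most $4/\sigma^2$ vectors in time $\mathrm{poly}(n,1/\sigma)$. Except with probability $2^{-n}$, the list contains every $\gamma$ with $|\widehat\varphi(\gamma)|\ge\sigma$.*

Let $T$ be a set of functions $\mathbb F_2^n\to[-1,1]$. A *$\sigma$-finder for $T$* accesses $\varphi$, by queries or by examples, and outputs a list of Boolean circuits. When $\varphi\in T$, the list must contain some $u$ with $\langle\varphi,u\rangle\ge3\sigma$, except with probability $2^{-n}$.

**Lemma 2.6** (Boosting, after [KK09, Fel10]). *Let $1/\sigma\le\mathrm{poly}(n)$ be an integer, and suppose that $T$ has a polynomial-time $\sigma$-finder. Given the same kind of access to a Boolean function $g$, one can compute in polynomial time*

- *a Boolean circuit $h$, and*
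- *a circuit that computes a value $\varphi(x)\in\sigma\mathbb Z\cap[-1,1]$ from $(x,g(x))$,*

*such that, except with probability $2^{-\Omega(n)}$,*
$$\varphi\notin T\qquad\text{and}\qquad\langle g,\varphi\rangle\ge2\Delta(g,h)-3\sigma .$$

The proof is in Appendix A.

## 3 Impossibility Results

### 3.1 A Common Experiment

Fix a protocol for either task. We may assume that the verifier draws all of its $m\ge1$ samples at the start.

For $b\in[0,1]$ and a function $\psi$ with $|\psi|\le1-b$, define the experiment $\mathsf E(b,\psi)$ as follows.

1. Choose a uniformly random Boolean function $g$.
2. Given $g$, choose a Boolean function $f$ with independent values of mean $b\,g(x)+\psi(x)$.
3. Choose a $v_1$-correlated copy $y$ of $f$.
4. Run $\mathcal P$ with oracle $g$ and $\mathcal V$ with examples of $y$.

Given $g$, the values of $y$ are independent, and
$$\mathbb E[y(x)\mid g]=v_1\big(b\,g(x)+\psi(x)\big).\tag{1}$$

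**Lemma 3.1** (Properties of the experiment).

1. *In $\mathsf E(\rho,0)$, the output differs from $\perp$ with probability at least $2/3$.*
2. *In $\mathsf E(b,\psi)$, the output is $\perp$ or valid for $f$ with probability at least $2/3$.*
3. *Fix a Boolean function $u_0$. In $\mathsf E(b,\psi)$, with probability $1-o(1)$, we have $|\langle f,u\rangle-\langle\psi,u\rangle|\le\zeta$ for $u=u_0$ and for all short $u$.*

*Proof.* In $\mathsf E(\rho,0)$, the pairs $(g(x),y(x))$ are independent pairs of unbiased signs with correlation $v_1\rho=pv_0$. The same is true in an honest execution on a uniformly random target with $(\rho_P,\rho_V)=(p,v_0)$. Item 1 therefore follows from completeness.

For Item 2, condition on $f$ and $g$. Running $\mathcal P$ with $g$ hardwired is a prover strategy, and $y$ is still a $v_1$-correlated copy of $f$. Soundness applies.

Item 3 is Fact 2.4, since the values of $f$ are independent with mean $\psi$. ∎

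**Lemma 3.2** (Simulation from examples). *Suppose that the protocol is doubly efficient, and let $a>0$ satisfy $v_1(\rho+a)\le1$. There is a polynomial-time algorithm $\mathsf{Sim}_a$ with the following property. Given $m$ examples of any $\varphi$ with $a|\varphi|\le1-\rho$, its output is within statistical distance $o(1)$ of the output of $\mathsf E(\rho,a\varphi)$.*

*Proof.* Sample the values of $g$ as they are needed. For each example $(x_i,\ell_i)$, give $\mathcal V$ the point $x_i$ with a label of mean $v_1(\rho g(x_i)+a\ell_i)$. This number lies in $[-1,1]$. Run $\mathcal P$ with oracle $g$.

Averaging over $\ell_i$ gives (1) with $b=\rho$ and $\psi=a\varphi$. So this is the experiment with fresh labels. ∎

The choice $a=1-\rho$ is allowed whenever $\rho<1$, and it works for every $\varphi$.

### 3.2 Verification Implies Learning

**Theorem 3.3** (Verification implies learning). *Fix a regime with $\rho<1$. Suppose that $\mathcal H$ has a doubly-efficient $(\alpha,\varepsilon)$-verification protocol, and put*
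$$\beta:=\frac{\alpha-1+2\varepsilon}{\alpha(1-\rho)} .$$
*For every constant $\tau>0$, there is a polynomial-time algorithm that takes examples of any Boolean function and, with probability $1-o(1)$, outputs a circuit of error at most $\mathsf{opt}+\beta/2+\tau$.*

The conclusion is nontrivial when $\beta<1$, that is, when $\alpha\rho+2\varepsilon<1$.

*Proof.* Let $T$ be the set of $\varphi$ such that $\langle\varphi,h^\star\rangle\ge\beta+\tau$ for some $h^\star\in\mathcal H$. We construct a finder for $T$ that uses only examples.

**What soundness gives.** Fix $\varphi\in T$ and a corresponding $h^\star$, and consider $\mathsf E(\rho,(1-\rho)\varphi)$. On the event of Lemma 3.1(3) with $u_0=h^\star$, the target $f$ satisfies
$$2\,\mathsf{opt}\le1-(1-\rho)(\beta+\tau)+\zeta .$$
By the definition of $\beta$, every valid output $h$ then satisfies
$$\langle f,h\rangle\ge1-2\alpha\,\mathsf{opt}-2\varepsilon\ge\alpha(1-\rho)\tau-\alpha\zeta .$$
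On the same event, $(1-\rho)\langle\varphi,h\rangle\ge\langle f,h\rangle-\zeta$. Hence $\langle\varphi,h\rangle\ge\tau/2$ for large $n$.

Write $\mathsf{Sim}=\mathsf{Sim}_{1-\rho}$. By Lemmas 3.1 and 3.2, on examples of $\varphi$,
$$\Pr\big[\mathsf{Sim}\text{ outputs some }h\ne\perp\text{ with }\langle\varphi,h\rangle<\tau/2\big]\le1/3+o(1).\tag{2}$$
Let $A(\varphi)$ be the probability that $\mathsf{Sim}$ does not reject. Then $A(0)\ge2/3-o(1)$.

*Case 1: $A(\varphi)\ge1/2$.* By (2), one run of $\mathsf{Sim}$ outputs a circuit with correlation at least $\tau/2$ with probability at least $1/7$.

*Case 2: $A(\varphi)<1/2$.* Now $A(0)-A(\varphi)\ge1/7$. Choose $j\in[m]$ uniformly. Fill the positions before $j$ with examples of $\varphi$, fill those after $j$ with examples of $0$, and choose the coins of $\mathsf{Sim}$. Call these choices $\omega$.

Let $D_\omega(x,\ell)\in\{0,1\}$ indicate that $\mathsf{Sim}$ does not reject when position $j$ holds $(x,\ell)$. Put
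$$d_\omega(x)=D_\omega(x,1)-D_\omega(x,-1).$$
Replacing an example of $0$ by an example of $\varphi$ in position $j$ changes the mean of $D_\omega$ by $\langle\varphi,d_\omega\rangle/2$. Summing over the hybrids gives
$$\big|\mathbb E_\omega\langle\varphi,d_\omega\rangle\big|=\frac{2\,|A(\varphi)-A(0)|}{m}\ge\frac2{7m}.$$
Since $|\langle\varphi,d_\omega\rangle|\le1$, with probability at least $1/(7m)$ we have $|\langle\varphi,d_\omega\rangle|\ge1/(7m)$.

The function $d_\omega$ has a polynomial-size circuit and takes values in $\{-1,0,1\}$. It is the average of two Boolean functions, obtained by replacing all its zeros by $1$ or all by $-1$. One of these two functions or their negations therefore has correlation at least $1/(7m)$ with $\varphi$.

**The learner.** The finder repeats the procedures of both cases $7nm$ times and lists all the resulting circuits. It is a $\sigma$-finder for $T$ whenever $3\sigma\le\min\{\tau/2,1/(7m)\}$. Take the largest such $\sigma$ with $1/\sigma$ an integer.

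Apply Lemma 2.6 to the function $f_0$ that we wish to learn, obtaining $h$ and $\varphi\notin T$. For every $h^\star\in\mathcal H$,
$$2\Delta(f_0,h^\star)\ge\langle f_0-h^\star,\varphi\rangle\ge2\Delta(f_0,h)-3\sigma-\beta-\tau .$$
Rearranging proves the theorem. ∎

**Corollary 3.4** (Additive verification is equivalent to learning). *In any fixed regime with $\rho<1$, the following are equivalent.*

1. *For every constant $\varepsilon>0$, the class $\mathcal H$ has a doubly-efficient $(1,\varepsilon)$-verification protocol.*
2. *For every constant $\varepsilon>0$, a polynomial-time algorithm achieves error $\mathsf{opt}+\varepsilon$ from examples of any Boolean function, with probability at least $3/4$.*

*Proof.* Theorem 3.3 shows that the first statement implies the second.

Conversely, let the verifier ignore the prover and run the learner on $y$ with accuracy $v_0\varepsilon/2$. Let $h^\star\in\mathcal H$ be optimal for $f$. With probability at least $3/4$, the output satisfies $\langle y,h\rangle\ge\langle y,h^\star\rangle-v_0\varepsilon$. On the event of Fact 2.4, this gives
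$$\rho_V\langle f,h\rangle\ge\rho_V\langle f,h^\star\rangle-v_0\varepsilon-2\zeta .$$
Since $\rho_V\ge v_0$, we get $\Delta(f,h)\le\mathsf{opt}+\varepsilon$ for large $n$. ∎

### 3.3 Hiding a Parity

For the rest of this section, $\mathcal H$ contains every $\chi_\gamma$. We treat the two tasks together. Call a constant $a\in(0,1]$ *visible* if

- $a>\varepsilon$, in the top-set task;
- $2\theta:=1-\alpha(1-a)-2\varepsilon>0$, in $(\alpha,\varepsilon)$-verification.

Given a visible $a$, associate a *candidate set* $\Gamma$ with each output. For a set $\Lambda$, take $\Gamma=\Lambda$. For a hypothesis $h$, take $\Gamma=\{\gamma:|\widehat h(\gamma)|\ge\theta\}$, which has size at most $1/\theta^2$ by Parseval's identity. For $\perp$, take $\Gamma=\emptyset$.

Let $\mathsf{Miss}_\gamma$ be the event that the output is not $\perp$ and $\gamma\notin\Gamma$.

**Claim 3.5.** *If $a$ is visible and $a\le1-b$, then $\Pr[\mathsf{Miss}_\gamma]\le1/3+o(1)$ in $\mathsf E(b,a\chi_\gamma)$, for every $\gamma$.*

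*Proof.* By Lemma 3.1, it suffices to show that on the event of its third item, every valid output has $\gamma\in\Gamma$.

On that event $\widehat f(\gamma)\ge a-\zeta$, and all other coefficients have absolute value at most $\zeta$. So if $a>\varepsilon$, every nonempty $\varepsilon$-top set contains $\gamma$.

For verification, $2\,\mathsf{opt}\le1-a+\zeta$. A valid $h$ therefore satisfies
$$a\,\widehat h(\gamma)\ge\langle f,h\rangle-\zeta\ge2\theta-(\alpha+1)\zeta\ge\theta ,$$
and so $\gamma\in\Gamma$. ∎

The next claim uses only that $\Gamma$ is determined by the output and has polynomial size.

**Claim 3.6.** *Suppose that $\rho<1$ and $m\le n\nu/(1-\rho)^2$. For a uniformly random $\gamma$, we have $\Pr[\mathsf{Miss}_\gamma]\ge2/3-o(1)$ in $\mathsf E(\rho,(1-\rho)\chi_\gamma)$.*

*Proof.* Use fresh labels. Put $c=v_1\rho=1-2\nu$ and $d=v_1(1-\rho)$. Then $1-c^2\ge2\nu>0$.

Let $\mathbb E_0$ and $\Pr_0$ refer to $\mathsf E(\rho,0)$. By (1), the likelihood ratio of the experiment with $\gamma$ relative to $\mathsf E(\rho,0)$, on $g$, the samples and the parties' coins, is
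$$W_\gamma=\prod_{i=1}^m\left(1+\frac{d\,y_i\,\chi_\gamma(x_i)}{1+c\,y_i\,g(x_i)}\right).$$
Given $g$, the samples are independent. Averaging over $y_i$, the product of the $i$th factors of $W_\gamma$ and $W_{\gamma'}$ has mean
$$1+\frac{d^2\chi_\gamma(x_i)\chi_{\gamma'}(x_i)}{1-c^2}.$$
Hence $\mathbb E_0[W_\gamma W_{\gamma'}]=1$ for $\gamma\ne\gamma'$, and
$$\mathbb E_0[W_\gamma^2]\le\exp\big(md^2/(2\nu)\big)\le e^{n/2}.$$

The average $\mathbb E_\gamma W_\gamma$ thus has mean $1$ and variance at most $2^{-n}e^{n/2}=o(1)$. By Lemma 3.1(1), the experiment with random $\gamma$ avoids rejection with probability at least $2/3-o(1)$.

By Cauchy–Schwarz, the probability that $\gamma\in\Gamma$ in this experiment is
$$\mathbb E_\gamma\mathbb E_0\big[W_\gamma\mathbf 1_{\gamma\in\Gamma}\big]\le\Big(e^{n/2}\cdot\mathbb E_\gamma{\Pr}_0[\gamma\in\Gamma]\Big)^{1/2}\le\big(e^{n/2}2^{-n}\,\mathrm{poly}(n)\big)^{1/2}=o(1).$$
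Subtracting proves the claim. ∎

The *LPN assumption at noise rate $(1-\mu)/2$* states that no polynomial-time algorithm distinguishes, with constant advantage, examples of $\mu\chi_\gamma$ for a uniformly random $\gamma$ from examples of $0$.

**Theorem 3.7** (Beyond the threshold). *Consider the $\varepsilon$-top-set task with $\varepsilon<1-\rho$, or $(\alpha,\varepsilon)$-verification of a class containing the parities with $\alpha\rho+2\varepsilon<1$.*

1. *Every protocol uses more than $n\nu/(1-\rho)^2\ge n/(2(1-\rho))$ samples, whatever the running times of the parties.*
2. *If LPN holds at every constant noise rate in $(0,1/2)$, then no protocol is doubly efficient. For a known common noise rate, LPN at rate $1/4$ suffices.*

*Proof.* The hypothesis says that $1-\rho$ is visible. Item 1 follows by comparing Claims 3.5 and 3.6, and noting that $2\nu=1-v_1\rho\ge1-\rho$.

For Item 2, we choose $a$ and $\mu\in(0,1)$ such that $\mathsf{Sim}_a$ applies to $\mu\chi_\gamma$ and $a\mu$ is visible.

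- In general, take $a=1-\rho$ and $\mu$ close enough to $1$. This works because visibility is a strict inequality.
- For a known common rate, $v_1=\rho$. Take $a=2(1-\rho)$ and $\mu=1/2$. Then $a\mu=1-\rho$ and $v_1(\rho+a)=\rho(2-\rho)\le1$.

The distinguisher runs $\mathsf{Sim}_a$ on its examples. It computes a polynomial-size list containing $\Gamma$, using Fact 2.5 if the output is a circuit. Using $O(n/\mu^2)$ further examples, it estimates the correlation of each listed parity with the labels. It answers "random" if the simulation did not reject and no estimate exceeds $\mu/2$.

On examples of $0$, it answers "random" with probability at least $2/3-o(1)$, by Lemma 3.1(1). On examples of $\mu\chi_\gamma$, it does so with probability at most $\Pr[\mathsf{Miss}_\gamma]+o(1)$. By Claim 3.5, this is at most $1/3+o(1)$, contradicting LPN. ∎

### 3.4 Samples Near the Threshold

**Theorem 3.8** (Sample lower bound). *Let $\rho\ge1/2$ and $0<\tau\le1/12$. Consider the $(1-\rho+\tau)$-top-set task, or $\big(\alpha,\frac{1-\alpha\rho}2+\tau\big)$-verification of a class containing the parities, where $1\le\alpha\le1/p$. Every protocol uses more than $(\nu+\tau)/(288\tau^2)$ samples.*

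*Proof.* Suppose that $m\le(\nu+\tau)/(288\tau^2)$. In both tasks, $a=1-\rho+3\tau$ is visible. For a uniformly random $\gamma$, compare
$$\mathsf E_1=\mathsf E(\rho,(1-\rho)\chi_\gamma)\qquad\text{and}\qquad\mathsf E_2=\mathsf E(\rho-3\tau,a\chi_\gamma).$$
In $\mathsf E_2$ we have $\Pr[\mathsf{Miss}_\gamma]\le1/3+o(1)$, by Claim 3.5.

In $\mathsf E_1$ we have $\Pr[\mathsf{Miss}_\gamma]\ge2/3-o(1)$. For $\rho<1$ this is Claim 3.6, since $m$ is bounded by a constant. For $\rho=1$ it follows from Lemma 3.1(1), since the output is then independent of $\gamma$.

Use fresh labels, and condition on $\gamma$, $g$ and the sample points. If $g(x_i)=\chi_\gamma(x_i)$, then (1) gives $y_i$ the same distribution in both experiments. Otherwise, the two probabilities that $y_i\ne g(x_i)$ are
$$q_1=\frac{1-v_1(2\rho-1)}2\in[\nu,1/2],\qquad q_2=q_1+3v_1\tau\le\frac34 .$$
The Kullback–Leibler divergence contributed by one sample is therefore at most
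$$\frac{(q_2-q_1)^2}{q_2(1-q_2)}\le\frac{36v_1^2\tau^2}{\nu+3v_1\tau}\le\frac{36\tau^2}{\nu+\tau}.$$
By Pinsker's inequality, the two probabilities of $\mathsf{Miss}_\gamma$ differ by at most
$$\sqrt{18m\tau^2/(\nu+\tau)}+o(1)\le1/4+o(1).$$
This is a contradiction. ∎

## 4 Positive Results

Fix a slack $\tau\in(0,1]$ and an error $\delta\in(0,1/3]$. Put
$$\kappa:=\frac{pv_0\tau}{8},\qquad m:=\left\lceil C\,\frac{\nu+\kappa}{\kappa^2}\,\ln\frac N\delta\right\rceil ,$$
where $C$ is a sufficiently large absolute constant. Each protocol will specify an integer $N\ge2$ and a power of two $K=2^k$.

Call an event *unlikely* if its probability is at most $\delta/20$. Each proof below excludes fewer than twenty unlikely events.

### 4.1 Labeling Random Affine Subspaces

Both protocols use the following exchange after the prover's first message.

1. For each sample $(x_i,y_i)$, $\mathcal V$ chooses a uniform matrix $M_i\in\mathbb F_2^{n\times k}$ and a secret uniform $z_i\in\mathbb F_2^k$. It sends $M_i$ and $c_i=x_i+M_iz_i$. These define an affine map $A_i(z)=M_iz+c_i$ with $A_i(z_i)=x_i$.
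2. $\mathcal P$ returns a Boolean table $G$ on $\Omega:=[m]\times\mathbb F_2^k$. The honest table is $G(i,z)=g(A_i(z))$.
3. *Mismatch test.* $\mathcal V$ rejects if $y_i\ne G(i,z_i)$ for more than $4(\nu+\kappa)m$ indices $i$.

Because the $x_i$ are uniform, all the $M_i,c_i,z_i$ are independent and uniform. In particular, the transcript is independent of the $z_i$.

For a function $u$ on $\mathbb F_2^n$, write $u^A(i,z)=u(A_i(z))$. We use $\mathbb E_\Omega$ and $\langle\cdot,\cdot\rangle_\Omega$ for averages over $\Omega$. For a table $U:\Omega\to[-1,1]$, the verifier can compute
$$\mathsf{Est}(U):=\langle G,U\rangle_\Omega+\frac1m\sum_{i=1}^m\big(y_i-G(i,z_i)\big)\,U(i,z_i).$$
Only mismatches contribute to the sum, so its variance is small when the noise is small.

**Lemma 4.1** (Estimates).

1. *Fix any prover, and at most $N$ tables $U:\Omega\to[-1,1]$ determined by the transcript. It is unlikely that the mismatch test passes while one of these tables has*
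$$\big|\mathsf{Est}(U)-\rho_V\langle f^A,U\rangle_\Omega\big|>\kappa .$$
2. *If $G=g^A$, it is unlikely that the mismatch test fails.*

*Proof.* For Item 1, use fresh labels and condition on the transcript. The pairs $(z_i,y_i)$ are then independent. Each $z_i$ is uniform, and $y_i$ has conditional mean $\rho_Vf(A_i(z_i))$. Thus $\mathsf{Est}(U)$ has mean $\rho_V\langle f^A,U\rangle_\Omega$.

Let $q$ be the average over $i$ of the conditional probability of a mismatch. If $q>8(\nu+\kappa)$, the test passes with probability at most $e^{-\kappa m}$, by Fact 2.3(1).

Otherwise, the summands lie in $[-2,2]$ and have average variance at most $4q\le32(\nu+\kappa)$. By Fact 2.3(2), some estimate is inaccurate with probability at most
$$2N\exp\left(-\frac{m\kappa^2}{67(\nu+\kappa)}\right).$$
Both bounds are small enough for large $C$.

For Item 2, condition on the sample points, which are distinct except with probability $m^22^{-n}$. The mismatches are then independent, each with probability $(1-\rho_P\rho_V)/2\le\nu$. Apply Fact 2.3(1). ∎

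A row $U(i,\cdot)$ is *$\lambda$-flat* if all its Fourier coefficients over $\mathbb F_2^k$ have absolute value at most $\lambda$.

**Lemma 4.2** (Restrictions). *The following hold for functions fixed before the maps $A_i$ are chosen.*

1. *Let $K\ge4/\kappa^2$, and fix at most $N$ functions $u:\mathbb F_2^n\to[-1,1]$. It is unlikely that one of them has $|\mathbb E_\Omega u^A-\mathbb Eu|>\kappa$.*
2. *Let $u$ be real-valued, with $\mathbb Eu^2\le1$, $|u|\le B$ and $\max_\gamma|\widehat u(\gamma)|\le\sigma$. Suppose that $\sigma^2+3B^2/K\le\kappa\lambda^4/2$. It is unlikely that more than $\kappa m$ rows of $u^A$ fail to be $\lambda$-flat.*

*Proof.* Any three distinct points of $\mathbb F_2^k$ are affinely independent. Their images under a uniform affine map are therefore independent and uniform.

For Item 1, let $X_i=\frac12|\mathbb E_zu(A_i(z))-\mathbb Eu|$. The $X_i$ are independent and lie in $[0,1]$. Pairwise independence within a row gives $\mathbb EX_i\le1/(2\sqrt K)\le\kappa/4$. So their average exceeds $\kappa/2$ with probability at most $e^{-\kappa m/12}$. Take a union bound over the functions.

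For Item 2, let $w=u\circ A_i$. Then
$$\sum_{\xi\in\mathbb F_2^k}\widehat w(\xi)^4=\mathop{\mathbb E}_{z,z',z''}\big[w(z)\,w(z')\,w(z'')\,w(z+z'+z'')\big].$$
Note that $A_i(z+z'+z'')=A_i(z)+A_i(z')+A_i(z'')$.

If $z,z',z''$ are distinct, the expectation of the product over $A_i$ is $\sum_\gamma\widehat u(\gamma)^4\le\sigma^2$. They fail to be distinct with probability at most $3/K$. In that case the product consists of two squares, and its expectation is at most $B^2$.

By Markov's inequality, a row fails to be $\lambda$-flat with probability at most $(\sigma^2+3B^2/K)/\lambda^4\le\kappa/2$. The rows are independent, so Fact 2.3(1) applies. ∎

### 4.2 Classes of Bounded Spectral Norm

**Theorem 4.3** (Verification up to the threshold). *Suppose that $\sum_\gamma|\widehat h(\gamma)|\le s$ for every $h\in\mathcal H$, where $s\ge1$. In every regime, there is a three-message protocol with error $\delta$ that achieves $\big(\alpha,\frac{1-\alpha\rho}2+\tau\big)$-verification of $\mathcal H$ for all $\alpha\in[1,1/p]$ simultaneously. The verifier uses*
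$$O\left(\frac{\nu+\tau}{(pv_0\tau)^2}\,\log\frac1\delta\right)$$
*samples. The communication and both running times are $\mathrm{poly}\big(n,s,1/(pv_0\tau),\log(1/\delta)\big)$.*

*Proof.* Put $N=2$, $\lambda=\kappa/s$ and $\sigma=1/\lceil6/\lambda^3\rceil$. Let $K$ be the least power of two that is at least $12/\lambda^5$. These choices give
$$9\sigma^2+3/K\le\kappa\lambda^4/2,\qquad K\ge4/\kappa^2,\qquad3\sigma+2\zeta\le p\kappa .\tag{3}$$

Let $T=\{\varphi:\max_\gamma|\widehat\varphi(\gamma)|\ge3\sigma\}$. Fact 2.5 gives a $\sigma$-finder for $T$, which lists signed parities. The protocol is as follows.

1. $\mathcal P$ applies Lemma 2.6 to $g$, obtaining $h$ and $\varphi$. It sends $h$.
2. The parties run the exchange of Section 4.1. Together with $G$, the prover sends a table $\Phi:\Omega\to\sigma\mathbb Z\cap[-1,1]$. The honest $\Phi$ is $\varphi^A$, with every row that is not $\lambda$-flat replaced by zeros.
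3. $\mathcal V$ outputs $h$ if the messages have the prescribed format and length, the mismatch test passes, every row of $\Phi$ is $\lambda$-flat, and
$$\mathsf{Est}(\Phi)+p\,\mathsf{Est}(h^A)\ge pv_0-6\kappa,\qquad\mathsf{Est}(h^A)\ge-3\kappa .\tag{4}$$
Otherwise it rejects.

Write $e=\Delta(f,h)$.

**Completeness.** Assume that the conclusion of Lemma 2.6 holds. Assume also the conclusion of Fact 2.4 for $F=g$ and $u_0=f$. The latter covers all short circuits, so it applies to $h$ even though $h$ depends on $g$. Thus
$$\langle g,f\rangle\ge\rho_P-\zeta,\qquad|\langle g,h\rangle-\rho_P(1-2e)|\le\zeta .$$
It follows that
$$\begin{aligned}\langle f,\varphi\rangle&\ge\langle g,\varphi\rangle-\mathbb E|f-g|\\&\ge\big(1-\langle g,h\rangle-3\sigma\big)-\big(1-\langle g,f\rangle\big)\\&\ge2\rho_Pe-3\sigma-2\zeta\\&\ge2pe-\kappa .\end{aligned}$$
Also, $1\ge\langle g,\varphi\rangle\ge1-\langle g,h\rangle-3\sigma$, so $\langle g,h\rangle\ge-3\sigma$. By (3), this gives $1-2e\ge-\kappa$.

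Apply Lemma 4.2(1) to $f\varphi$ and $fh$. Apply Lemma 4.2(2) to $\varphi$, with $B=1$ and coefficient bound $3\sigma$. Outside unlikely events, at most $\kappa m$ rows are replaced, and
$$\langle f^A,\Phi\rangle_\Omega\ge2pe-3\kappa,\qquad\langle f^A,h^A\rangle_\Omega\ge1-2e-\kappa\ge-2\kappa .$$
By Lemma 4.1, outside unlikely events the mismatch test passes, $\mathsf{Est}(h^A)\ge-3\kappa$, and
$$\mathsf{Est}(\Phi)+p\,\mathsf{Est}(h^A)\ge\rho_V(p-4\kappa)-2\kappa\ge pv_0-6\kappa .$$
So $\mathcal V$ outputs $h$. The soundness argument below applies to the honest prover too, and shows that $h$ is valid.

**Soundness.** Let $h^\star\in\mathcal H$ be optimal. Both $h$ and $h^\star$ are fixed before the maps are chosen. By Lemma 4.2(1), outside an unlikely event,
$$\mathbb E_\Omega|f^A-(h^\star)^A|\le2\,\mathsf{opt}+\kappa,\qquad\langle f^A,h^A\rangle_\Omega\le1-2e+\kappa .\tag{5}$$
Exclude also the event of Lemma 4.1(1) for $\Phi$ and $h^A$, and suppose that $\mathcal V$ accepts.

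For every $\gamma$ we have $\chi_\gamma\circ A_i=\pm\chi_{M_i^\top\gamma}$. Expanding $h^\star$ in characters and using the flatness of each row gives
$$|\langle(h^\star)^A,\Phi\rangle_\Omega|\le s\lambda=\kappa .$$
This holds however the prover chose $\Phi$. With (5), it yields
$$\langle f^A,\Phi\rangle_\Omega\le2\,\mathsf{opt}+2\kappa .\tag{6}$$

The first test in (4) implies
$$\langle f^A,\Phi\rangle_\Omega+p\,\langle f^A,h^A\rangle_\Omega\ge\frac{pv_0-8\kappa}{\rho_V}\ge\rho-\frac{8\kappa}{v_0}.$$
Substituting (5) and (6), we obtain $2pe\le2\,\mathsf{opt}+p-\rho+11\kappa/v_0$.

The second test implies $\langle f^A,h^A\rangle_\Omega\ge-4\kappa/v_0$, and so $1-2e\ge-5\kappa/v_0$. By the choice of $\kappa$,
$$e\le\frac{\mathsf{opt}}p+\frac{1-\rho/p}2+\tau\qquad\text{and}\qquad e\le\frac12+\tau .$$
Averaging these with weights $\alpha p$ and $1-\alpha p$ gives
$$e\le\alpha\,\mathsf{opt}+\frac{1-\alpha\rho}2+\tau .$$

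**Complexities.** The verifier uses $m$ samples, and $\kappa\le\tau$. Finding $h$ takes time $\mathrm{poly}(n,1/\sigma)$. The two tables have $mK$ entries each, and the flatness of a row can be checked in time $\mathrm{poly}(K)$. ∎

When the verifier's rate is known, $\rho=p$. Taking $\alpha=1/p$ then gives error $\mathsf{opt}/p+\tau$. In this case the verifier's noise affects the cost of the protocol but not its approximation factor.

### 4.3 Heavy Fourier Coefficients

**Theorem 4.4** (Top sets up to the threshold). *In every regime, there is a three-message protocol with error $\delta$ for the $(1-\rho+\tau)$-top-set task. With the honest prover, the output is even $\tau$-top with probability at least $1-\delta$. The verifier uses*
$$O\left(\frac{\nu+\tau}{(pv_0\tau)^2}\,\log\frac1{pv_0\tau\delta}\right)$$
*samples. The communication and both running times are $\mathrm{poly}\big(n,t,1/(pv_0\tau),\log(1/\delta)\big)$.*

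*Proof.* Put $\sigma=\kappa^3/2$, $B=1+2/\sigma$ and $N=\lceil4/\sigma^2\rceil+1$. Let $K$ be the least power of two that is at least $12B^2/\kappa^5$. The protocol is as follows.

1. $\mathcal P$ applies Fact 2.5 to $g$ with threshold $\sigma$, and sends the list $L$. The verifier rejects if $|L|>4/\sigma^2$.
2. The parties run the exchange of Section 4.1, including the mismatch test.
3. Call row $i$ *explained* if every Fourier coefficient of $G(i,\cdot)$ outside $M_i^\top L$ has absolute value at most $\kappa$. The verifier rejects if more than $\kappa m$ rows are unexplained, or if $\mathsf{Est}(G)<pv_0-3\kappa$.
4. If $|L|\ge t$, the verifier outputs the $t$ vectors $\gamma\in L$ with the largest values of $|\mathsf{Est}(\chi_\gamma^A)|$. Otherwise it outputs $L$, padded arbitrarily to size $t$.

We prove soundness first, since completeness uses part of the argument.

**Soundness.** The list $L$ is fixed before the maps are chosen. Let $\gamma^\star$ maximize $|\widehat f(\gamma)|$ over $\gamma\notin L$. We exclude three unlikely events.

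- The event of Lemma 4.1(1), for $G$ and the tables $\chi_\gamma^A$ with $\gamma\in L$.
- The event of Lemma 4.2(1), for the functions $f\chi_\gamma$ with $\gamma\in L\cup\{\gamma^\star\}$.
- The event that $M_i^\top\gamma^\star\in M_i^\top L$ for more than $\kappa m$ indices $i$. Each index has this property independently with probability at most $|L|/K\le\kappa/2$, so Fact 2.3(1) applies.

Suppose that the verifier outputs $\Lambda$. In all but $2\kappa m$ rows, the coefficient of $G(i,\cdot)$ at $M_i^\top\gamma^\star$ has absolute value at most $\kappa$. Hence
$$|\langle G,\chi_{\gamma^\star}^A\rangle_\Omega|\le3\kappa .$$
The test on $\mathsf{Est}(G)$ gives
$$\mathbb E_\Omega|f^A-G|=1-\langle f^A,G\rangle_\Omega\le1-\frac{pv_0-4\kappa}{\rho_V}\le1-\rho+\frac{4\kappa}{v_0}.$$
Therefore
$$|\widehat f(\gamma^\star)|\le\kappa+|\langle f^A,\chi_{\gamma^\star}^A\rangle_\Omega|\le1-\rho+\frac{8\kappa}{v_0}\le1-\rho+\tau .$$
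So no vector outside $L$ violates the top-set condition.

For every $\gamma\in L$ we have $|\mathsf{Est}(\chi_\gamma^A)-\rho_V\widehat f(\gamma)|\le2\kappa$. If some $\gamma'\in L$ lies outside $\Lambda$, then $\Lambda\subseteq L$, and the ranking in Step 4 gives
$$|\widehat f(\gamma')|\le|\widehat f(\gamma)|+4\kappa/v_0\le|\widehat f(\gamma)|+\tau\qquad\text{for all }\gamma\in\Lambda .\tag{7}$$
Thus $\Lambda$ is valid.

**Completeness.** Assume that the conclusion of Fact 2.5 holds, and that of Fact 2.4 for $F=g$ and $u_0=f$. Let
$$u=g-\sum_{\gamma\in L}\widehat g(\gamma)\chi_\gamma .$$
Then $\mathbb Eu^2\le1$ and $\max_\gamma|\widehat u(\gamma)|\le\sigma$. By Cauchy–Schwarz, $|u|\le1+\sqrt{|L|}\le B$.

The Fourier coefficients of $g\circ A_i$ and $u\circ A_i$ agree outside $M_i^\top L$. By Lemma 4.2(2) with $\lambda=\kappa$, it is unlikely that more than $\kappa m$ rows are unexplained.

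Lemma 4.2(1), applied to $fg$, gives $\langle f^A,G\rangle_\Omega\ge p-\zeta-\kappa\ge p-2\kappa$ outside an unlikely event. By Lemma 4.1, outside unlikely events the mismatch test passes and $\mathsf{Est}(G)\ge pv_0-3\kappa$. So the verifier does not reject.

Finally, every $\gamma\notin L$ has $|\widehat f(\gamma)|\le(\sigma+\zeta)/p\le\tau$. Together with (7), this shows that the output is $\tau$-top.

**Complexities.** Both $N$ and $K$ are $\mathrm{poly}(1/\kappa)$, so the bounds follow from the choice of $m$. The size $t$ is used only in Step 4. ∎

## A Proof of the Boosting Lemma

*Proof of Lemma 2.6.* Let $w(z)=\min\{1,\max\{0,1-z\}\}$. For a score function $S:\mathbb F_2^n\to\sigma\mathbb Z$, define
$$h_S=\operatorname{sign}(S),\qquad\varphi_S=g\cdot w(gS),$$
where $\operatorname{sign}(0)=1$. The value $\varphi_S(x)$ lies in $\sigma\mathbb Z\cap[-1,1]$ and is computable from $S(x)$ and $g(x)$. So queries to $g$, or examples of $g$, provide the same kind of access to $\varphi_S$.

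**The algorithm.** Start with $S=0$, and repeat the following for at most $1/\sigma^2+1$ rounds.

1. Run the finder on $\varphi_S$, and add $-h_S$ to its list.
2. Estimate $\langle\varphi_S,u\rangle$ to within $\sigma$ for every listed $u$.
3. If some estimate is at least $2\sigma$, replace $S$ by $S+\sigma u$ for that $u$. Otherwise stop, and output $h_S$ and $\varphi_S$.

Each round extends the circuit for $S$ by polynomially many gates, so the total time is polynomial. With $O(n/\sigma^2)$ examples per estimate, all estimates and finder calls succeed except with probability $2^{-\Omega(n)}$. Assume that they do.

**Termination.** Let $J(z)=\int_z^\infty w$. Then $J\ge0$, $J(0)=1/2$, and $J'=-w$ is $1$-Lipschitz. Hence, for Boolean $u$,
$$\mathbb E\,J\big(g(S+\sigma u)\big)\le\mathbb E\,J(gS)-\sigma\langle\varphi_S,u\rangle+\sigma^2/2 .$$
Every update has $\langle\varphi_S,u\rangle\ge\sigma$, so it lowers $\mathbb E\,J(gS)$ by at least $\sigma^2/2$. There are therefore at most $1/\sigma^2$ updates.

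**The output.** When the algorithm stops, every listed $u$ has $\langle\varphi_S,u\rangle<3\sigma$. The finder's guarantee gives $\varphi_S\notin T$. Taking $u=-h_S$ gives $\langle h_S,\varphi_S\rangle>-3\sigma$.

Wherever $g\ne h_S$, we have $gS\le0$ and so $\varphi_S=g$. Therefore $\langle g-h_S,\varphi_S\rangle=2\Delta(g,h_S)$. Combining the last two facts gives
$$\langle g,\varphi_S\rangle\ge2\Delta(g,h_S)-3\sigma ,$$
as required. ∎
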